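# Limits of Bandlimited and Finite-Duration Representations of Graphon Filters

Claude

*Autonomous unpublished manuscript*

**Abstract.** The range of a graphon shift operator is a reproducing kernel Hilbert space (RKHS). This suggests representing graphon filters point-wise with finitely many eigenfunctions, or with finitely many sections of the graphon. We determine how accurate such representations can be for graphons of Hölder smoothness $\alpha$. At $\alpha=1/2$ we construct an explicit graphon for which no filter with a nonzero linear term is a uniform limit of finite-rank symbols built from the RKHS. This threshold is exact, since any modulus of continuity $o(\sqrt h)$ guarantees uniform convergence. For $\alpha>1/2$, the optimal worst-case error with $B$ eigenfunctions has order $B^{-(\alpha-1/2)}$. With $n$ freely chosen centers it is $n^{-\min\{2\alpha-1,\ \alpha-1/4\}}$, up to logarithmic factors. The exponent changes regime at $\alpha=3/4$ and gives a quantitative answer to Mazur's Problem 153 of the Scottish Book.

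## I. Introduction

Polynomial filters on a graphon $W$ are integral operators whose symbols are polynomials in the box product $(W\square W)(u,v)=\int W(u,z)W(z,v)\,dz$. Parada-Mayorga, Ribeiro and Bazerque [1] study these filters through the range of the shift operator, an RKHS with kernel $K=W\square W$. For continuous positive semidefinite kernels they obtain point-wise filter representations. They also compare two notions of finiteness: expansions in $B$ eigenfunctions, and expansions in $n$ kernel sections.

A graphon need not be positive semidefinite, and in [1] its own spectral expansion is only asserted in $L_2$. We ask how far uniformly accurate finite representations extend from $K$ to $W$ and to general polynomials in $W$. The answer depends on smoothness, and it differs for the two notions of finiteness.

The qualitative question is old. Mazur [2] asked whether every continuous function on the square is a uniform limit of linear combinations of products of its own sections. Grothendieck [3] showed that this is equivalent to the approximation problem for Banach spaces, which Enflo [4] solved in the negative. To our knowledge, Davie's version of the counterexample [5] reaches the Hölder exponents below $1/2$, and the positive answer above $1/2$ is classical. We have found neither the endpoint nor the optimal rates in the literature.

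For eigenfunction expansions, Hammerstein [6] proved uniform convergence under a Lipschitz-type condition. Jeong and Townsend [7] gave continuous indefinite kernels for which convergence fails. Their example of point-wise divergence is a convolution kernel, so Fejér summation repairs it.

Expansions in sections are known in numerical analysis as cross or pseudo-skeleton approximations [8], [9]. The strongest general bound we know in the uniform norm is due to Ullrich [10]. It has order $n$ times the $n$-th Hilbert number. Hilbert numbers dominate the moduli of the eigenvalues, which can have order $n^{-\alpha-1/2}$ here, so that bound gives at best $n^{-(\alpha-1/2)}$. Positive semidefinite Lipschitz kernels admit the faster rate $n^{-1}$ [11]. We show that neither rate is the right one for graphons.

Our contributions are the following.

**(C1)** *An exact threshold:* Some graphon of smoothness $1/2$ cannot be uniformly approximated from its own RKHS, by any summation method or choice of centers. The condition $o(\sqrt h)$ excludes this (Theorem 1).

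**(C2)** *Bandlimited representations:* The optimal worst-case error has order $B^{-(\alpha-1/2)}$ (Theorem 2).

**(C3)** *Finite-duration representations:* Our main result gives upper and lower bounds with the common exponent $\min\{2\alpha-1,\alpha-1/4\}$ (Theorem 3). The lower bound holds for all centers and all coefficients.

**(C4)** *Polynomial filters:* These limits apply exactly to the filters with a nonzero linear term (Corollary 1).

**Organization.** Section II defines the representation errors. Section III treats the threshold and the bandlimited case, and Section IV treats finite duration. Section V concludes. All proofs are in the Appendix.

## II. Finite Representations of Graphon Filters

Throughout, a graphon is a continuous symmetric function $W:[0,1]^2\to[0,1]$. Its shift operator is $T_Wf=\int_0^1W(\cdot,v)f(v)\,dv$. The nonzero eigenvalues are ordered by $|\lambda_1|\ge|\lambda_2|\ge\cdots$, with continuous orthonormal eigenfunctions $\varphi_i$.

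For scalar or vector-valued functions we write $(f\otimes g)(u,v)=f(u)^{\mathsf T}g(v)$. The spectral truncation of $W$ is $W_B=\sum_{i\le B}\lambda_i\,\varphi_i\otimes\varphi_i$.

The *sections* of $W$ are $w_v=W(\cdot,v)$. When $W$ is itself a reproducing kernel, they are the functions $k_v$ of [1]. Let $\mathcal S_W$ be their closed linear span in $C[0,1]$. Since $T_Wf=\int w_vf(v)\,dv$, this space contains the whole RKHS $\mathcal H=T_W(L_2)$. In particular, it contains every $\varphi_i$ and the sections of every box power of $W$ and of $K$.

A filter $p(t)=\sum_{r\ge1}h_rt^r$ has the symbol $p(W^\square)=\sum_rh_rW^{\square r}$. We omit the constant term, which acts as a multiple of the identity. If a continuous symbol $P$ is replaced by $X$, the largest point-wise output error over inputs with $\|f\|_1\le1$ equals $\|P-X\|_\infty$.

**Definition 1.** The *bandlimited* and *finite-duration* errors of a symbol $P$ on the graphon $W$ are

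$$
E^{\rm band}_B(P)=\inf_{c}\Big\|P-\sum_{i,j\le B}c_{ij}\,\varphi_i\otimes\varphi_j\Big\|_\infty,
\qquad
E^{\rm fin}_n(P)=\inf_{|\mathcal T|\le n}\ \inf_c\Big\|P-\sum_{s,t\in\mathcal T}c_{st}\,w_s\otimes w_t\Big\|_\infty .
$$

The centers $\mathcal T\subset[0,1]$ and the coefficients may depend on $W$ in any way.

Write $\alpha=r+\theta$ with $r\ge0$ an integer and $0<\theta\le1$. The $C^\alpha$ norm of $f$ is $\max_{j\le r}\|f^{(j)}\|_\infty$ plus the $\theta$-Hölder constant of $f^{(r)}$. For a function $F$ of two variables, $\|F\|_\alpha$ is the supremum of the $C^\alpha$ norms of its sections in either variable. We set

$$\mathcal W_\alpha=\{W\text{ a graphon}:\ \|W\|_\alpha\le1\}.$$

Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $\alpha$.

Interpolation in one variable approximates any $W\in\mathcal W_\alpha$ with rank $n$ and error $O(n^{-\alpha})$. The losses below therefore come from requiring both factors to belong to the signal model.

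## III. Limits of RKHS and Spectral Representations

### A. The Smoothness Threshold

We first determine when uniform approximation is possible at all.

**Theorem 1.**

*(i) Let $W$ be a graphon with $\sup_{|u-u'|\le h}\|w_u-w_{u'}\|_\infty=o(\sqrt h)$ as $h\to0$. Then $W_B\to W$ uniformly, and $E_n^{\rm fin}(W)\to0$.*

*(ii) There are $W\in\mathcal W_{1/2}$ and $c>0$ such that*

$$
\Big\|p(W^\square)-\sum_{i}f_i\otimes g_i\Big\|_\infty\ \ge\ c\,|p'(0)| \tag{1}
$$

*for every polynomial $p$ with $p(0)=0$ and every finite family $f_i,g_i\in\mathcal S_W$.*

*Proof.* See Appendix B. ∎

Part (ii) covers every reweighting of the eigenfunction expansion. It also covers all expansions in sections of $W$, of $K$, or of several box powers together, as in the filter bank of [1]. Taking the empty sum in (1) shows that $W$ has positive uniform distance from the span of $W^{\square2},W^{\square3},\dots$, although it lies in the $L_2$ closure of that span.

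The example follows the telescoping trace method of Enflo and Davie [4], [5]. We replace random signs, which cost a logarithm, by quadratic phases. This is in the spirit of the Hardy–Littlewood example for Bernstein's theorem on absolutely convergent Fourier series [12].

### B. Bandlimited Representations

Above the threshold, the plain spectral truncation has the optimal worst-case order.

**Theorem 2.** *For every $\alpha\ge1/2$ and $B\ge1$,*

$$
\sup_{W\in\mathcal W_\alpha}E_B^{\rm band}(W)\ \asymp\ \sup_{W\in\mathcal W_\alpha}\|W-W_B\|_\infty\ \asymp\ B^{-(\alpha-1/2)} .
$$

*Proof.* See Appendix C. ∎

Thus no choice of the $B^2$ coefficients avoids a loss of $\sqrt B$ relative to interpolation.

## IV. Representations of Finite Duration

### A. The Optimal Number of Centers

Sections do polynomially better than eigenfunctions, but they also fall short of interpolation.

**Theorem 3.** *Let $\alpha>1/2$ and*

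$$
\gamma=\min\Big\{2\alpha-1,\ \alpha-\frac14\Big\}.
$$

*Then, for all $n\ge2$,*

$$
n^{-\gamma}(\log n)^{-3/4}\ \lesssim\ \sup_{W\in\mathcal W_\alpha}E_n^{\rm fin}(W)\ \lesssim\ n^{-\gamma}(\log n)^{\gamma+2}. \tag{2}
$$

*Moreover, a single $W\in\mathcal W_\alpha$ satisfies $E_n^{\rm fin}(W)\gtrsim n^{-\gamma}(\log n)^{-2\alpha-1}$ for all $n\ge2$.*

*Proof.* See Appendices D and E. ∎

The lower bound uses a symbol with large trace and very small box square. An expansion in its sections can reproduce the trace only with large coefficients. We then add a square-zero random term, which turns large coefficients on any $n$ centers into a large error. The hard examples have resolution about $n^2$ when $\alpha<3/4$, and about $n$ when $\alpha>3/4$.

The upper bound samples centers at all scales between these two. It uses a truncated pseudo-inverse, as in [8].

**Example 1.** Consider Lipschitz graphons and a target error $\varepsilon$. In the worst case, the number of eigenfunctions needed has order $\varepsilon^{-2}$. The number of centers needed has order $\varepsilon^{-4/3}$, up to logarithms. If the graphon is positive semidefinite, $O(\varepsilon^{-1})$ centers suffice [11].

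### B. Implications for Polynomial Filters

Only the linear term of a filter is responsible for these losses.

**Corollary 1.** *Fix a polynomial $p$ with $p(0)=0$, and let constants depend on $p$.*

*(i) If $p'(0)=0$, then for every $\alpha>0$ and $W\in\mathcal W_\alpha$,*

$$E^{\rm band}_B(p(W^\square))\lesssim B^{-2\alpha},\qquad E^{\rm fin}_n(p(W^\square))\lesssim n^{-\alpha}.$$

*(ii) If $p'(0)\ne0$ and $\alpha>1/2$, the worst-case errors of $p(W^\square)$ over $\mathcal W_\alpha$ obey the two-sided bounds of Theorem 2 and of (2), for all large $B$ and $n$.*

*Proof.* See Appendix F. ∎

## V. Discussion and Conclusions

Uniform finite representations extend from reproducing kernels to all graphons with modulus of continuity $o(\sqrt h)$. They do not extend to all graphons with modulus $O(\sqrt h)$. Above this threshold, the worst-case exponent for centers exceeds the one for eigenfunctions by $\min\{\alpha-1/2,\,1/4\}$.

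We have not determined the exact power of the logarithm in (2). We have also not determined the optimal rate for $\alpha>1/2$ when sections of $K$ replace those of $W$. Finally, our upper bound concerns the size of the representation: computing its coefficients uses values of $W$ away from the selected sections.

---

# Supplementary Material

## Appendix: Proofs and Auxiliary Results

We write $e(x)=\exp(2\pi\sqrt{-1}\,x)$. For symbols, $F^{\mathsf T}(u,v)=F(v,u)$ and $\operatorname{tr}F=\int F(x,x)\,dx$. We use four standard facts.

**(F1)** *Van der Corput's bound* [12]. If $f$ is a real quadratic with $|f''|=\lambda>0$, the sum of $e(f(\nu))$ over $N$ consecutive integers is $O(N\sqrt\lambda+1/\sqrt\lambda)$.

**(F2)** *Bernstein's derivative inequality* [12]. A trigonometric polynomial of period 1 and degree $N$ satisfies $\|f'\|_\infty\le2\pi N\|f\|_\infty$.

**(F3)** *Bernstein's inequality for vectors* [13]. Let $Y_i$ be independent centered vectors in a Euclidean space, with $|Y_i|\le b$ and $\sum\mathbb E|Y_i|^2\le\sigma^2$. Then $|\sum Y_i|\le\sigma\sqrt{2t}+bt$ with probability at least $1-2e^{-t}$.

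**(F4)** *Concentration on $SO(m)$, $m\ge3$* [14]. Under Haar measure, a function that is 1-Lipschitz in the Frobenius norm deviates from its mean by more than $s$ with probability at most $2e^{-cms^2}$. Here $c>0$ is absolute.

We say that a smooth $F$ has *size $A$ at scale $m\ge1$* if $|\partial_u^jF|+|\partial_v^jF|\lesssim Am^j$ for $0\le j\le\lceil\alpha\rceil$. Interpolating between two consecutive derivatives then gives $\|F\|_\alpha\lesssim Am^\alpha$.

### A. Auxiliary Results

**Lemma 1.** *There are smooth functions $a_k,b_k:\mathbb R\to\mathbb R^{2^{k+1}}$, $k\ge1$, supported in $[0,2]$, whose coordinates are jointly orthonormal, with the following property. Put*

$$
N_L=\sum_{1\le k<L}2^{-k}(a_k+b_k)\otimes(a_k-b_k),\qquad S_L=N_L+2^{-L}a_L\otimes a_L .
$$

*Then $\operatorname{tr}S_L=2$, and $\|S_L\|_\alpha\lesssim2^{L(\alpha-1/2)}$ for each $\alpha\ge1/2$. Moreover, $S_L$ converges uniformly to a symbol $S$ with*

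$$\|S\|_{1/2}<\infty,\qquad S\square S=0,\qquad\operatorname{tr}S=2 .$$

*Proof.* Choose a smooth real $\chi$ supported in $[0,2]$ with $\sum_{j\in\mathbb Z}\chi(x+j)^2=1$. The functions $\chi(x)e(jx)$, $j\in\mathbb Z$, are orthonormal in $L_2(\mathbb R)$.

Let $J_k=\mathbb Z\cap[2^k,2^{k+1})$ for $k\ge0$. For $\nu\in J_k$ and $i,s\in\{0,1,2\}$, define

$$
g_{\nu,i}(x)=\chi(x)\,e\Big(\frac{(2i+1)\nu^2}{2^k}+(3\nu+i)x\Big),\qquad
f_{\nu,s}=\frac1{\sqrt3}\sum_{i=0}^2e(is/3)\,g_{\nu,i}.
$$

The $f_{\nu,s}$ are orthonormal and involve only positive $j$. Hence all the functions $\sqrt2\operatorname{Re}f_{\nu,s}$ and $\sqrt2\operatorname{Im}f_{\nu,s}$ are jointly orthonormal.

For each $\nu\in J_k$, $k\ge1$, give $b_k$ the two coordinates obtained in this way from $f_{\nu,0}$. In the same positions, give $a_k$ the two obtained from $f_{\lfloor\nu/2\rfloor,\,1+(\nu\bmod2)}$. Set

$$
F_k=2^{-k-1}a_{k+1}\otimes a_{k+1}-2^{-k}b_k\otimes b_k,\qquad H_k=2^{-k}a_k\otimes b_k .
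$$

Expanding $N_L$ and telescoping gives

$$
S_L=\tfrac12\,a_1\otimes a_1+\sum_{1\le k<L}\big(F_k+H_k^{\mathsf T}-H_k\big). \tag{3}
$$

We claim that $F_k$ and $H_k$ have size $2^{-k/2}$ at scale $2^k$. Since $\sum_sf_{\nu,s}\otimes\overline{f_{\nu,s}}=\sum_ig_{\nu,i}\otimes\overline{g_{\nu,i}}$, the terms with $i=i'$ cancel in $F_k$:

$$
F_k=2^{-k}\operatorname{Re}\sum_{\nu\in J_k}\Big(\sum_sf_{\nu,s}\otimes\overline{f_{\nu,s}}-3f_{\nu,0}\otimes\overline{f_{\nu,0}}\Big)
=-2^{-k}\operatorname{Re}\sum_{i\ne i'}\sum_{\nu\in J_k}g_{\nu,i}\otimes\overline{g_{\nu,i'}} .
$$

At any point $(u,v)$, each inner sum has a quadratic phase in $\nu$, with leading coefficient $2(i-i')/2^k\neq0$.

Similarly, $2^kH_k$ is the real part of a bounded combination of the sums

$$\sum_{\nu\in J_{k-1}}g_{\nu,i}\otimes\overline{g_{2\nu+j,i'}},\qquad j\in\{0,1\},\quad i,i'\in\{0,1,2\}.$$

Their leading coefficients are $\big((2i+1)-2(2i'+1)\big)/2^{k-1}$. The numerator is odd and has modulus at most 9.

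By (F1), each of $F_k,H_k$ is therefore $\chi\otimes\chi$ times a trigonometric polynomial of degree at most $6\cdot2^k$ that is bounded by $O(2^{-k/2})$. The claim follows from (F2).

For $\alpha>1/2$, the bound on $\|S_L\|_\alpha$ follows by summing a geometric series in (3). For $\alpha=1/2$, use $\sum_k\min\{2^{-k/2},h2^{k/2}\}\lesssim\sqrt h$. Equation (3) also gives uniform convergence to some $S$ with $\|S\|_{1/2}<\infty$.

Every coordinate of $a_k+b_k$ is orthogonal to every coordinate of $a_l-b_l$. Thus $N_L\square N_L=0$ and $\operatorname{tr}N_L=0$. It follows that $\operatorname{tr}S_L=2^{-L}2^{L+1}=2$, and so $\operatorname{tr}S=2$.

Finally, $\|S_L-N_L\|_{L_2}=2^{(1-L)/2}\to0$, so $N_L\to S$ in $L_2$. Hence $S\square S=0$ almost everywhere, and by continuity everywhere. ∎

The next lemma turns a nonsymmetric symbol into a graphon. For $f$ supported in $[0,3]$, define functions on $[0,1]$ by

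$$Uf(u)=f(12u)-f(12u-3),\qquad Vf(u)=f(12u-6)-f(12u-9).$$

In the other direction, for $x\in[0,3]$, put

$$
U^\flat g(x)=\tfrac12\big[g(\tfrac{x}{12})-g(\tfrac{x+3}{12})\big],\qquad
V^\flat g(x)=\tfrac12\big[g(\tfrac{x+6}{12})-g(\tfrac{x+9}{12})\big].
$$

For a symbol $X$ on $[0,1]^2$, let $X^\flat=(U^\flat\otimes V^\flat)X$ and $\Lambda(X)=\operatorname{tr}X^\flat$. Then $\|X^\flat\|_\infty\le\|X\|_\infty$ and $|\Lambda(X)|\le3\|X\|_\infty$.

**Lemma 2.** *There is $c_0=c_0(\alpha)>0$ with the following property. Let $R$ be a function on $\mathbb R^2$ supported in $[0,3]^2$, with $\|R\|_\alpha\le1$. Put $\widetilde R=(U\otimes V)R$ and*

$$W=\tfrac12+c_0\big(\widetilde R+\widetilde R^{\mathsf T}\big).$$

*(a) We have $\|W-\frac12\|_\alpha\le\frac12$, so $W\in\mathcal W_\alpha$. Also $W^\flat=c_0R$.*

*(b) Each $U^\flat w_s$ is a multiple of one section $R(\cdot,y)$. Each $V^\flat w_t$ is a multiple of one section $R(x,\cdot)$.*

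*(c) If $R=\sum_i\sigma_i\,f_i\otimes g_i$ is a finite singular value decomposition, then $T_W$ is diagonalized on its range by the constant function and the functions $Uf_i\pm Vg_i$. The latter have eigenvalues $\pm c_0\sigma_i/6$.*

*Proof.* The maps $U,V$ increase $C^\alpha$ norms by a bounded factor, which determines $c_0$. The map $U^\flat$ inverts $U$ and annihilates the constants and the range of $V$. The symmetric statement holds for $V^\flat$. This proves (a).

It also proves (b), because at any point at most one of the two terms defining $U$ or $V$ is nonzero. For (c), note that $\sqrt6\,U$ and $\sqrt6\,V$ are isometries whose ranges are orthogonal to each other and to the constants. ∎

Now let $P_M$ be the orthogonal projection onto piecewise polynomials of degree at most $r=\lceil\alpha\rceil-1$ on $M$ equal cells. Write $P_Mf(u)=\langle f,m_u\rangle$, so that $\|m_u\|_2\lesssim\sqrt M$. Define

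$$\rho_u=w_u-T_Wm_u,\qquad\Delta_M=\sup_u\|\rho_u\|_\infty .$$

Since $\rho_u(z)=(w_z-P_Mw_z)(u)$, Taylor's theorem gives $\Delta_M\lesssim M^{-\alpha}$ for $W\in\mathcal W_\alpha$.

The operator $P_MT_W$ has rank at most $(r+1)M$ and lies within $\Delta_M$ of $T_W$ in Hilbert–Schmidt norm. Thus $\sum_{i>(r+1)M}\lambda_i^2\le\Delta_M^2$. This gives the classical estimate

$$|\lambda_{B+1}|\lesssim B^{-\alpha-1/2}\qquad(W\in\mathcal W_\alpha). \tag{4}$$

If $T_W$ has rank at most $B$, then $W=W_B$. Otherwise we use the following bound.

**Lemma 3.** *If $\tau=|\lambda_{B+1}|>0$, then $\|W-W_B\|_\infty\lesssim\tau M+\Delta_M^2/\tau$ for every $M\ge1$.*

*Proof.* Let $\Pi$ project onto the span of $\varphi_1,\dots,\varphi_B$. Let $G$ invert $T_W$ on that span and vanish on its complement. Then $\|G\|\le1/\tau$ and $W_B(u,v)=\langle w_u,Gw_v\rangle$. Also $W(u,v)=\rho_u(v)+\langle m_u,w_v\rangle$. Substituting $w_u=T_Wm_u+\rho_u$, and likewise for $v$, we obtain

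$$
(W-W_B)(u,v)=\rho_u(v)+\langle m_u,T_W(I-\Pi)m_v\rangle+\langle m_u,(I-\Pi)\rho_v\rangle-\langle\Pi\rho_u,m_v\rangle-\langle\rho_u,G\rho_v\rangle .
$$

The right side is $O(\tau M+\Delta_M\sqrt M+\Delta_M^2/\tau)$. The middle term is the geometric mean of the other two. ∎

### B. Proof of Theorem 1

(i) Apply Lemma 3 with $r=0$. The hypothesis gives $M\Delta_M^2\to0$. Fix $\eta>0$ and take $M=\lceil\eta/\tau\rceil$. Then

$$\|W-W_B\|_\infty\lesssim\eta+\tau+M\Delta_M^2/\eta .$$

As $B\to\infty$ we have $\tau\to0$ and $M\to\infty$. Since $\eta$ is arbitrary, $W_B\to W$ uniformly. Each $\varphi_i$ lies in $\mathcal S_W$, so $E_n^{\rm fin}(W)\to0$ as well.

(ii) Apply Lemma 2 to $R=S/\|S\|_{1/2}$. By Lemma 2(b), $\Lambda(w_s\otimes w_t)$ is a multiple of some value $(R\square R)(x,y)$, and so it is zero. By bilinearity and continuity, $\Lambda(f\otimes g)=0$ for all $f,g\in\mathcal S_W$.

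For $j\ge2$ we have $W^{\square j}=\int w_z\otimes W^{\square(j-1)}(z,\cdot)\,dz$, so $\Lambda(W^{\square j})=0$. On the other hand, $\Lambda(W)=c_0\operatorname{tr}R>0$. Applying $\Lambda$ to the difference in (1) proves the claim with $c=\Lambda(W)/3$. ∎

### C. Proof of Theorem 2

For the upper bound, take $M=\lceil\tau^{-1/(\alpha+1/2)}\rceil$ in Lemma 3 and use (4):

$$\|W-W_B\|_\infty\lesssim\tau^{(\alpha-1/2)/(\alpha+1/2)}\lesssim B^{-(\alpha-1/2)} .$$

For the lower bound, let $L\ge2$ be minimal with $2^L\ge B$. Apply Lemma 2 to $R=S_L/\|S_L\|_\alpha$.

After normalizing its factors, the definition of $S_L$ is a singular value decomposition. Level $k<L$ has singular value $2^{1-k}$ with multiplicity $2^{k+1}$. The last term has the strictly smaller singular value $2^{-L}$.

By Lemma 2(c), $\varphi_1,\dots,\varphi_B$ therefore lie in the span of the constant function and the coordinates of $U(a_k+b_k)$ and $V(a_k-b_k)$, $k<L$. Hence $U^\flat\varphi_i\perp V^\flat\varphi_j$, which means that $\Lambda(\varphi_i\otimes\varphi_j)=0$ for $i,j\le B$. It follows that

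$$E_B^{\rm band}(W)\ge\frac{\Lambda(W)}3=\frac{2c_0}{3\|S_L\|_\alpha}\gtrsim B^{-(\alpha-1/2)} .\qquad∎$$

### D. Proof of the Upper Bound in Theorem 3

It suffices to achieve error $O(n^{-\gamma}\log^2n)$ with $O(n\log n)$ centers, for large $n$.

Put $\tau=n^{-\gamma}$, and let $L$ be minimal with $2^{L(1/2-\alpha)}\le\tau$. Since $\alpha-\frac12\le\gamma\le2\alpha-1$, we have

$$n\le2^L\le2n^2. \tag{5}$$

*Step 1: hierarchical coordinates.* Let $q=\lceil\alpha\rceil$. Let $I_k$ be interpolation by continuous piecewise polynomials of degree $q$ on $2^k$ equal cells, at the nodes $j/(q2^k)$. Set $I_{-1}=0$. These operators are uniformly bounded in the supremum norm, and $\|f-I_kf\|_\infty\lesssim2^{-k\alpha}\|f\|_{C^\alpha}$.

An index $\iota=(k,x)$ consists of a level $0\le k\le L$ and a node $x$ of $I_k$. Let $\ell_\iota$ be the corresponding Lagrange basis function, and let $\mu_\iota(f)=(f-I_{k-1}f)(x)$. The spaces are nested, so

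$$I_Lf=\sum_\iota\mu_\iota(f)\,\ell_\iota .$$

There are $O(2^k)$ indices at level $k$. Each $\mu_\iota$ combines at most $q+2$ point values with bounded coefficients. The vector $\ell(u)=(\ell_\iota(u))_\iota$ satisfies $|\ell(u)|^2\lesssim L$.

Define $y_\iota(u)=\mu_\iota(w_u)$ and the symmetric matrix $A_{\iota\kappa}=\mu_\kappa(y_\iota)$. Each $y_\iota$ is a combination of at most $q+2$ sections of $W$. It satisfies $\|y_\iota\|_{C^\alpha}\lesssim1$ and $\|y_\iota\|_\infty\lesssim2^{-k\alpha}$. Applying $I_L$ to each $y_\iota$, and to $W$ in both variables, gives

$$
|y(u)-A\ell(u)|\lesssim2^{L/2-L\alpha}\le\tau,\qquad|W(u,v)-\ell(u)^{\mathsf T}A\ell(v)|\lesssim\tau .
$$

Let $G$ invert $A$ on the eigenspaces whose eigenvalues exceed $\tau$ in modulus, and vanish on the others. Then $\|G\|\le1/\tau$, $\|GA\|\le1$ and $\|A-AGA\|\le\tau$. Consequently,

$$
|Gy(v)|\lesssim\sqrt L,\qquad|W(u,v)-y(u)^{\mathsf T}Gy(v)|\lesssim\tau L. \tag{6}
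$$

*Step 2: sampling.* Let $D,D'$ be independent diagonal matrices with independent entries. At level $k$, an entry equals $1/p_k$ with probability $p_k=\min\{1,n2^{-k}\}$ and is zero otherwise. Set

$$X(u,v)=y(u)^{\mathsf T}DGD'y(v).$$

By Markov's inequality, $X$ uses $O(nL)$ centers with probability at least $1/2$.

Fix $(u,v)$, and put $\xi=(D-I)y(u)$ and $\xi'=(D'-I)y(v)$. All their coordinates are independent and centered. Those with $2^k\le n$ vanish, and there we put $s_\iota=0$. At the remaining levels put $s_\iota^2=2^{k(1-2\alpha)}/n$. Then

$$\mathbb E\xi_\iota^2\lesssim s_\iota^2,\qquad|\xi_\iota|\lesssim2^{k(1-\alpha)}/n,$$

and the same holds for $\xi'$. We claim that

$$
\max_\iota s_\iota\le\tau,\qquad|\xi_\iota|,|\xi'_\iota|\lesssim\tau,\qquad\sum_\iota s_\iota^4\lesssim L\tau^4. \tag{7}
$$

The first bound holds because $s_\iota\le n^{-\alpha}$. The other two concern $2^{k(1-\alpha)}/n$ and the level sum $O(2^{k(3-4\alpha)}/n^2)$. Both expressions are monotone in $k$, so it suffices to check the endpoints.

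- At $2^k=n$ they equal $n^{-\alpha}\le\tau$ and $n^{1-4\alpha}\le\tau^4$. The latter uses $\gamma\le\alpha-1/4$.
- At $k=L$ they are at most $\tau2^{L/2}/n$ and $\tau^42^L/n^2$, and (5) applies.

*Step 3: concentration.* We have

$$X(u,v)-y(u)^{\mathsf T}Gy(v)=\xi^{\mathsf T}Gy(v)+y(u)^{\mathsf T}G\xi'+\xi^{\mathsf T}G\xi' .$$

We apply (F3) with $t=C_1\log n$, so that $L\lesssim t$. By (6) and (7), the two linear terms have $\sigma,b\lesssim\tau\sqrt L$. They are therefore $O(\tau t^{3/2})$.

For the last term, note that the rows and columns of $G$ have norm at most $1/\tau$. Each coordinate of $G\xi'$ thus has $\sigma,b\lesssim1$, and so $\|G\xi'\|_\infty\lesssim t$.

Let $\Sigma=\operatorname{diag}(s_\iota)$. The vector $\Sigma G\xi'$ is a sum of independent vectors of norm $O(\tau)$. Their total variance is at most a constant times

$$
\sum_{\iota,\kappa}s_\iota^2s_\kappa^2G_{\iota\kappa}^2\le\sum_{\iota,\kappa}\frac{s_\iota^4+s_\kappa^4}2\,G_{\iota\kappa}^2\le\tau^{-2}\sum_\iota s_\iota^4\lesssim L\tau^2 .
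$$

Hence $|\Sigma G\xi'|\lesssim\tau t$. Conditionally on such a $\xi'$, the sum $\xi^{\mathsf T}G\xi'$ has $\sigma,b\lesssim\tau t$, so it is $O(\tau t^2)$.

Together with (6), this gives $|W(u,v)-X(u,v)|\lesssim\tau t^2$, outside an event of probability $O(n^2e^{-t})$.

*Step 4: all points.* By (5), the moduli of the entries of $DGD'$ always sum to $O(n^{6+\gamma})$. Thus $\|W-X\|_{1/2}\lesssim n^{6+\gamma}$. Passing to a grid of spacing $n^{-12-4\gamma}$ changes the maximum error by $O(\tau)$.

For $C_1$ large enough, a union bound over this grid leaves a failure probability below $1/2$. So some realization has $O(n\log n)$ centers and error $O(\tau\log^2n)$. ∎

### E. Proof of the Lower Bounds in Theorem 3

*Step 1: the symbol.* Let $d=2^{L+1}$ and $m=4d\ge2n$, and let $m^{-1/2}\le\kappa\le1$. These parameters are chosen in Step 4.

Fix a smooth $\psi$ supported in $[0,1]$ with $\|\psi\|_2=1$. Put

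$$\beta_j(x)=\sqrt m\,\psi\big(m(x-2)-j+1\big),\qquad1\le j\le m .$$

The vector $\beta(x)$ has at most one nonzero coordinate. The $\beta_j$ are orthonormal and supported in $[2,3]$, so they are orthogonal to the functions of Lemma 1.

Split a matrix $O\in SO(m)$ into four $d\times m$ blocks $O_1,\dots,O_4$, and put $z_i=O_i\beta$. Fix a real $d\times d$ matrix $J$ with $J^{\mathsf T}=-J$ and $J^2=-I$. Define

$$
R_0=\kappa\Big[N_L+2^{-L}(a_L+z_1)\otimes(a_L-z_1)+2^{-L}z_2\otimes(I+J)z_2\Big]+2^{-L}z_3\otimes z_4 .
$$

By orthonormality, only the $z_2$ term contributes to the trace or to the box square. Since $(I+J)^2=2J$,

$$
\operatorname{tr}R_0=2\kappa,\qquad R_0\square R_0=2\kappa^24^{-L}\,z_2\otimes Jz_2. \tag{8}
$$

Regrouping the terms also gives

$$
R_0=\kappa S_L+\kappa2^{-L}(z_1\otimes a_L-a_L\otimes z_1)+2^{-L}\,\beta\otimes O^{\mathsf T}Q_0O\beta, \tag{9}
$$

where

$$Q_0=\operatorname{diag}\Big(-\kappa I,\ \kappa(I+J),\ \begin{pmatrix}0&I\\0&0\end{pmatrix}\Big).$$

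This matrix has trace zero and norm at most 2.

*Step 2: the choice of $O$.* We choose $O$ at random, as in Kashin's splitting argument [15].

Fix $Q$ with $\|Q\|\le2$ and unit vectors $x,y$. The function $O\mapsto\langle Ox,QOy\rangle$ is 4-Lipschitz and has mean $\langle x,y\rangle\operatorname{tr}Q/m$. There are at most $(em/k)^k$ coordinate sets of size $k$. On each, take a $\frac14$-net of the unit sphere with at most $9^k$ points. By (F4) and a union bound, with probability at least $9/10$,

$$
\text{every principal }k\times k\text{ submatrix of }\ O^{\mathsf T}QO-\frac{\operatorname{tr}Q}mI\ \text{ has norm at most }\ \delta_k:=C\sqrt{\frac{k\log(em/k)}m}. \tag{10}
$$

Here $C$ is absolute. We use (10) for $Q_0$ with $k=2$. We also use it with $k=2n$ for the three matrices $\operatorname{diag}(0,J,0,0)$, $\operatorname{diag}(0,0,I,0)$ and $\operatorname{diag}(0,0,0,I)$.

We need one more event. By construction $a_L=\chi\tilde a$, where $\tilde a$ is a vector of trigonometric polynomials of degree $O(m)$ with $|\tilde a(u)|\lesssim\sqrt m$. By (F4), with probability at least $9/10$, all coordinates of $O_1^{\mathsf T}\tilde a(u)$ are $O(\sqrt{\log m})$ on a sufficiently fine grid of $O(m)$ points. By (F2), the same then holds for all $u$.

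Fix $O$ for which all five events occur. The last two terms of (9) then have size $\sqrt{\log m/m}$ at scale $m$. Together with Lemma 1, this gives

$$\|R_0\|_\alpha\lesssim m^{\alpha-1/2}\sqrt{\log m}. \tag{11}$$

*Step 3: no $n$ sections suffice.* Write $\delta=\delta_{2n}$, and suppose that

$$\delta\le\tfrac18,\qquad\kappa^2\delta\sqrt n\le\tfrac1{64}. \tag{12}$$

Take arbitrary points $x_j,y_i$ and coefficients $c_{ij}$, and put

$$
Y=\sum_{i,j\le n}c_{ij}\,R_0(\cdot,y_i)\otimes R_0(x_j,\cdot),\qquad\varepsilon=\|R_0-Y\|_\infty,\qquad\Gamma=\sum_{i,j\le n}c_{ij}\,\beta(y_i)\beta(x_j)^{\mathsf T}.
$$

We show that $\varepsilon\ge\kappa/4$. The matrix $\Gamma$ has rank at most $n$ and is supported in a principal $2n\times2n$ submatrix. Since $\operatorname{tr}Y=\sum c_{ij}(R_0\square R_0)(x_j,y_i)$, equations (8) and (10) give

$$
|\operatorname{tr}Y|=2\kappa^24^{-L}\,\big|\operatorname{tr}(O_2^{\mathsf T}JO_2\Gamma)\big|\le2\kappa^2\delta\sqrt n\;4^{-L}\|\Gamma\|_F. \tag{13}
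$$

To bound $\Gamma$, consider the matrix $Z(F)=\iint z_3(u)F(u,v)z_4(v)^{\mathsf T}\,du\,dv$. Bessel's inequality on $[2,3]^2$ gives $\|Z(F)\|_F\le\|F\|_\infty$. By orthonormality,

$$Z(R_0)=2^{-L}I,\qquad Z(Y)=4^{-L}O_4\Gamma O_3^{\mathsf T}.$$

The first matrix has Frobenius norm $4/\sqrt m$. By (10) and (12), any $2n$ columns of $O_3$, or of $O_4$, have squared smallest singular value at least $\frac14-\delta\ge\frac18$. Therefore

$$\tfrac18\,4^{-L}\|\Gamma\|_F\le\|Z(Y)\|_F\le\varepsilon+4/\sqrt m .$$

Inserting this in (13) and using (12), we get

$$|\operatorname{tr}Y|\le\frac\varepsilon4+\frac1{\sqrt m}\le\frac\varepsilon4+\kappa .$$

But $2\kappa=\operatorname{tr}R_0\le3\varepsilon+|\operatorname{tr}Y|$. Hence $\varepsilon\ge\kappa/4$.

Now let $W$ be the graphon that Lemma 2 assigns to $R_0/\|R_0\|_\alpha$. For any expansion $X$ with $n$ centers, Lemma 2(b) shows that $X^\flat$ has the form of $Y$. By Lemma 2(a) and (11),

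$$E_n^{\rm fin}(W)\gtrsim\kappa\,m^{1/2-\alpha}(\log m)^{-1/2}. \tag{14}$$

*Step 4: the parameters.* Let $C_2$ be a large absolute constant.

- If $\alpha\ge3/4$, let $m$ be the least power of two above $C_2n$, and let $\kappa=n^{-1/4}$. Then $\delta\le1/64$, so (12) holds. The bound (14) has order $n^{1/4-\alpha}(\log n)^{-1/2}$.
- If $\alpha<3/4$, let $m$ be the least power of two above $C_2n^2\log n$, and let $\kappa=1$. Then $\delta\sqrt n\le1/64$, so (12) holds. The bound (14) has order $n^{1-2\alpha}(\log n)^{-\alpha}$.

This proves the lower bound in (2).

*Step 5: a single graphon.* Let $W^{(j)}$ be the example for $n=2^j$. Choose disjoint intervals in $[0,1]$ of lengths $l_j=1/(2j^2)$, $j\ge1$. On the square over the $j$-th interval, let $W-\frac12$ be a rescaled copy of $l_j^\alpha(W^{(j)}-\frac12)$. Put $W=\frac12$ elsewhere.

Each block extends smoothly by zero, and each section meets at most one block. Hence $W\in\mathcal W_\alpha$.

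On the $j$-th interval, every section of $W$ is a constant plus a multiple of one rescaled section of $W^{(j)}$. Since $U^\flat$ and $V^\flat$ annihilate constants, Step 3 applies to this block whenever $n\le2^j$, with the extra factor $l_j^\alpha$. Taking $j=\lceil\log_2n\rceil$ completes the proof. ∎

### F. Proof of Corollary 1

Write $p(t)=h_1t+t^2g(t)$. Then $p(W^\square)=h_1W+P$, where $P(u,v)=\langle g(T_W)w_u,w_v\rangle$.

Choose $k$ maximal such that the operator $I_k$ of Appendix D has at most $n$ nodes. Since $w_u(x)=w_x(u)$, the symbol $\langle g(T_W)I_kw_u,I_kw_v\rangle$ is an expansion centered at those nodes. It differs from $P$ by $O(n^{-\alpha})$. Thus $E_n^{\rm fin}(P)\lesssim n^{-\alpha}$.

In the notation of Lemma 3 with $M=B$, estimate (4) gives

$$\|(I-\Pi)w_u\|_2\lesssim|\lambda_{B+1}|\sqrt B+\Delta_B\lesssim B^{-\alpha}.$$

The spectral truncation error of $P$ is $\langle g(T_W)(I-\Pi)w_u,(I-\Pi)w_v\rangle$. Hence $E_B^{\rm band}(P)\lesssim B^{-2\alpha}$. This proves (i).

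For (ii), the triangle inequality gives $E_B^{\rm band}(p(W^\square))=|h_1|E_B^{\rm band}(W)+O(B^{-2\alpha})$. Taking unions of center sets gives

$$
E_{2n}^{\rm fin}(p(W^\square))\le|h_1|E_n^{\rm fin}(W)+O(n^{-\alpha}),\qquad
|h_1|E_{2n}^{\rm fin}(W)\le E_n^{\rm fin}(p(W^\square))+O(n^{-\alpha}).
$$

Since $\gamma<\alpha$, the remainder terms are negligible, and Theorems 2 and 3 give the claim. ∎
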